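# Transformers as In-Context Least-Squares Selectors: A Short Proof of the Cross-Task Generalization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Lai, Cloninger and Liao proved approximation and generalization bounds for a three-block Softmax Transformer that learns in context from a task family of finite covering dimension. We give a short, self-contained proof of both theorems, with the same assumptions, architecture and constants. The argument scores each candidate task by its squared residuals on the context. One elementary inequality for finite classes then controls both task identification and pretraining. In the network, the first block writes a table of affine features, from which the other two blocks compute the estimator by exact identities. A single crude Lipschitz bound handles both the error in that table and the covering number of the network class. The proof also gives more: with sufficiently many pretraining tasks, the risk at context length $n$ is $\mathcal O(\log n/n)$, in place of $\widetilde{\mathcal O}(n^{-1/3})$.

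## 1 Introduction

A pretrained Transformer can solve a new regression problem from examples placed in its prompt [3]. Over a full Hölder class, such in-context learning (ICL) has nonparametric rates, which deteriorate with the input dimension [4, 5].

Shi, Lai, Cloninger and Liao [1] showed that structure shared among the tasks removes the dimension from the context-length exponent. Suppose that the tasks are $\alpha$-Hölder, and that the task family and input domain have covering dimensions $d_f$ and $d_x$. Their main theorem bounds the risk of a Transformer trained on $\Gamma$ prompts, each with $n$ examples, by

$$
\widetilde{\mathcal O}\Big(n^{-1/3}+(n^2/\Gamma)^{2/(q+2)}\Big),\qquad q=d_f+3d_x/\alpha. \tag{1}
$$

Their proof first approximates a task by a Softmax mixture of anchor functions with population weights, and shows that empirical weights are close to these. It then realizes the mixture by a Transformer, following the error of each feature through each layer. A second layerwise calculation bounds the covering number. This raises two questions.

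- **Q1:** *Do the weights computed from the context have to approximate population weights?*
- **Q2:** *Do errors have to be followed through the network feature by feature?*

Both answers are no. The contributions of this paper are as follows.

1. **One statistical inequality.** It suffices that the weights concentrate on anchors with small residuals. Lemma 2 shows that such anchors are close to the task. The same lemma gives the oracle inequality for pretraining.
2. **One approximate layer and one stability estimate.** Only the first attention layer is analyzed approximately (Lemma 3). Its error is exponentially small in the weight bound, whereas the Lipschitz constant of the network is polynomial in that bound (Lemma 4). Lemma 4 also gives the covering number.
3. **The full theorems and a faster rate.** Theorems 1 and 2 below imply Theorems 1 and 2 of [1], including their constants (Corollary 1). They replace the context term $\epsilon^{-4}\log^3(1/\epsilon)/n$ by $\log(1/\epsilon)/n$.

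Section 2 fixes the model, Section 3 states the results, and Section 4 discusses earlier work. Section 5 proves the theorems. The supporting statements are proved in Appendices A and B. No result from [1] or the other references is used in the proofs.

**Notation.** We write $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the $L^2(\rho_x)$ norm for functions. The largest absolute entry of an array is $\|\cdot\|_{\max}$. For $s\in\mathbb R^P$, let $\operatorname{softmax}(s)_t=e^{s_t}/\sum_{t'}e^{s_{t'}}$. Since this weight is at most $e^{s_t-\max s}$,

$$
\sum_{t:\ s_t\le\max s-g}\operatorname{softmax}(s)_t\le Pe^{-g}\qquad(g>0). \tag{2}
$$

## 2 Problem Setup and Transformer Architecture

The statistical model and the network class are those of [1].

### 2.1 In-Context Regression

Draw a task $f\sim\rho_f$ from a family $\mathcal M_f$ of real functions on $\mathcal M_x\subset[0,1]^d$. Independently, draw i.i.d. inputs $x_1,\dots,x_{n+1}\sim\rho_x$ in $\mathcal M_x$, and put $y_i=f(x_i)$. The context is $\mathfrak c=((x_i,y_i))_{i\le n}$ and the prompt is $\mathfrak s=(\mathfrak c,x_{n+1})$.

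The training set $\mathfrak S$ consists of $\Gamma$ independent copies $(\mathfrak s^\gamma,y^\gamma_{n+1})$ of $(\mathfrak s,y_{n+1})$. A predictor $T$ has population and empirical risks

$$
\mathcal L(T)=\mathbb E\big(T(\mathfrak s)-y_{n+1}\big)^2=\mathbb E_f\,\mathbb E_{x_1,\dots,x_n}\|T(\mathfrak c,\cdot)-f\|^2,
\qquad
\mathcal L_{\mathfrak S}(T)=\frac1\Gamma\sum_{\gamma=1}^\Gamma\big(T(\mathfrak s^\gamma)-y^\gamma_{n+1}\big)^2 .
$$

### 2.2 Transformer Architecture

Let $X\in\mathbb R^{(d+1)\times P}$ have columns $(x_1,y_1),\dots,(x_n,y_n),(x_{n+1},0)$, followed by zero columns. Preprocessing forms

$$
Z_0=W_EX+b_E\mathbf 1^\top+\mathbf P\in\mathbb R^{D\times P},
$$

where $\mathbf P$ is the positional encoding. An attention head with matrices $Q,K\in\mathbb R^{d_k\times D}$ and $V\in\mathbb R^{d_v\times D}$ maps $Z$ to

$$
VZ\operatorname{softmax}\big((KZ)^\top QZ\big),
$$

with Softmax applied to each column. The columns of $QZ$, $KZ$ and $VZ$ are its queries, keys and values.

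Block $\ell$ applies $H^\ell$ heads to $Z_{\ell-1}$, stacks their outputs, and multiplies by a matrix $W^O$ with $D$ rows. It then obtains $Z_\ell$ by applying to each column a feed-forward network (FFN)

$$
v\mapsto W^2\sigma(W^1v+b^1)+b^2,\qquad \sigma=\mathrm{ReLU}.
$$

There are no residual connections. With three blocks, the output is $c^\top\operatorname{vec}(Z_3)$.

**Definition 1 (Network Class).** The class $\mathcal T(n,P,M)$ consists of the three-block networks with $D=d+2n+9$, FFN widths $2D$, all parameters in $[-M,M]$, and the following attention layers.

| Block | Heads | $d_k$ | $d_v$ |
|---|---|---|---|
| 1 | $(2n+3)P+3$ | 5 | 2 |
| 2 | $nP+3$ | 5 | 2 |
| 3 | 1 | 1 | 1 |

Counting all entries, including preprocessing and readout, and using $D\le(d+11)n$, the number of parameters is

$$
\mathcal N_{\rm total}=(42n+44)DP+12D^2+(d+99)D\le c_d\,n^2P,\qquad c_d=(d+11)(13d+317). \tag{3}
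$$

## 3 Main Results

We state the assumptions, define an oracle estimator, and then give the approximation and generalization theorems.

### 3.1 Assumptions and Choice of Scales

**Assumption 1 (Tasks).** There are $B_f,L_f>0$ and $\alpha\in(0,1]$ such that every $f\in\mathcal M_f$ satisfies $|f|\le B_f$ and $|f(x)-f(x')|\le L_f\|x-x'\|^\alpha$. For each $r\in(0,1]$, the family has an $r$-cover $h_1,\dots,h_{C_f}\in\mathcal M_f$ in $L^2(\rho_x)$ with $C_f\le C_{\mathcal M}r^{-d_f}$, where $C_{\mathcal M}\ge1$.

**Assumption 2 (Inputs).** The set $\mathcal M_x$ is compact. For each $r_x\in(0,1]$, it has a Euclidean $r_x$-cover $\mathcal Z\subset\mathcal M_x$ of size $C_x\le C_2r_x^{-d_x}$.

Throughout, these assumptions hold, $n\ge1$, $\epsilon\in(0,e^{-1}]$ and $r=\epsilon/12$. Fix covers at radii $r$ and $r_x$, and let $r_x$, $P$ and $M$ be any values satisfying

$$
\begin{gathered}
r_x\le\epsilon/7,\qquad L_fr_x^\alpha\le r,\qquad P\ge\max\{C_fC_x,\ n+2\},\\
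M\ge M_*:=(d+B_f^2)\,P^4\,r_x^{-2}\log(1/\epsilon).
\end{gathered} \tag{4}
$$

Since $P\ge3$ and $M\ge49(d+B_f^2)P^4\epsilon^{-2}$, we have

$$
r_x^2\le3r^2<\tfrac12,\qquad M\ge300(d+B_f^2)P^4\ge10^4,\qquad (1+B_f^2)/M\le r^2. \tag{5}
$$

Also $\log(4B_f^2P/r^2)\le(9+B_f^2+P)\log(1/\epsilon)\le Mr_x^2$, so

$$
4B_f^2Pe^{-Mr_x^2}\le r^2. \tag{6}
$$

### 3.2 Task Identification and Evaluation via Squared Residuals

List all pairs in $[C_f]\times\mathcal Z$ as $(l_t,z_t)$, $t\in[P]$, repeating pairs if necessary, and put $a_t=h_{l_t}(z_t)$. To evaluate $h_l$ at $x$, treat the label $l$ as one more coordinate and take a soft nearest neighbor of $(l,x)$ in the list:

$$
\begin{gathered}
u_t(l,x)=(l-l_t)^2+\|x-z_t\|^2,\qquad \eta(l,x)=\operatorname{softmax}\big(-Mu(l,x)\big),\\
\bar h_l(x)=\sum_{t=1}^P\eta_t(l,x)\,a_t .
\end{gathered} \tag{7}
$$

**Lemma 1 (Anchor Evaluation).** For all $l\in[C_f]$ and $x\in\mathcal M_x$,

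$$
\sum_t\eta_t(l,x)\big(a_t-h_l(x)\big)^2\le3r^2 .
$$

Score each anchor by its squared residuals on the context, and define the oracle $\hat f$ by exponential weighting:

$$
\begin{gathered}
S_l=\frac1n\sum_{i=1}^n\sum_{t=1}^P\eta_t(l,x_i)(a_t-y_i)^2,\qquad
\beta=\operatorname{softmax}\big((-MS_{l_j})_{j\in[P]}\big),\\
\hat f(\mathfrak c,x)=\sum_{j=1}^P\beta_j\,\bar h_{l_j}(x).
\end{gathered} \tag{8}
$$

The following classical inequality is the only concentration estimate we need.

**Lemma 2 (Finite Classes of Nonnegative Losses).** Let $\xi_1,\dots,\xi_m$ be i.i.d., and let $g_1,\dots,g_N$ be measurable functions with values in $[0,b]$. Then

$$
\mathbb E\max_{k\in[N]}\Big(\mathbb Eg_k(\xi_1)-\frac2m\sum_{i=1}^mg_k(\xi_i)\Big)\le\frac{2b\log N}m .
$$

**Proposition 1 (Risk Near the Oracle).** If a predictor $T$ satisfies $|T-\hat f|\le r$ on every prompt, then

$$
\sup_{f\in\mathcal M_f}\mathbb E_{x_1,\dots,x_n}\|T(\mathfrak c,\cdot)-f\|^2\le\epsilon^2+\frac{16B_f^2\log C_f}n . \tag{9}
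$$

These three statements are proved in Appendix A.

### 3.3 Constructive Approximation

**Theorem 1 (Approximation).** Under Assumptions 1 and 2 and condition (4), some $T^*\in\mathcal T(n,P,M)$ satisfies $|T^*-\hat f|\le r$ on every prompt. In particular, $T^*$ satisfies (9).

The proof is in Section 5.1. The positional encoding of $T^*$ consists of a constant row, a padding indicator and two sinusoidal rows. All four occur in the encoding of [1]. The results therefore also hold when preprocessing is frozen at the choice made there.

### 3.4 Generalization Across Tasks

Let $\pi$ denote clipping to $[-B_f,B_f]$, and let $\widehat T_{\mathfrak S}$ be a measurable minimizer of $\mathcal L_{\mathfrak S}$ over $\pi\mathcal T(n,P,M)$.

**Theorem 2 (Generalization).** Under Assumptions 1 and 2 and condition (4),

$$
\mathbb E_{\mathfrak S}\mathcal L(\widehat T_{\mathfrak S})\le3\epsilon^2+\frac{32B_f^2\log C_f}n+\frac{2568\,B_f^2\,\mathcal N_{\rm total}\log M}\Gamma . \tag{10}
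$$

The proof is in Section 5.2. Substituting the scales used in [1] recovers the two theorems of that paper. In the next statement, $\epsilon_0,A_x,C_P,C_N,C_{\rm mag},C_{\rm stat},C_{\rm gen}$ are the constants of [1], which depend only on $d$ and the constants in the assumptions. Section 5.3 lists every property of them that we use.

**Corollary 1 (Theorems 1 and 2 of [1]).** Let $\epsilon\in(0,\epsilon_0]$, and put

$$
\Lambda=\log\frac1\epsilon,\qquad q=d_f+\frac{3d_x}\alpha,\qquad q_M=4q+\frac6\alpha,\qquad p=1+\frac2\alpha+\frac{4d_x}\alpha .
$$

Take covers at radii $\epsilon/12$ and $r_x=(\epsilon^3/(A_x\Lambda))^{1/\alpha}$, and suppose that $P=C_fC_x+1\ge n+2$. Then

$$
P\le C_P\epsilon^{-q}\Lambda^{d_x/\alpha},\qquad
\mathcal N_{\rm total}\le C_Nn^2\epsilon^{-q}\Lambda^{d_x/\alpha},\qquad
M_*\le M_{\max}:=C_{\rm mag}\epsilon^{-q_M}\Lambda^p . \tag{11}
$$

For every $M\in[M_*,M_{\max}]$ the following hold.

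**(a)** Some $T^*\in\mathcal T(n,P,M)$ satisfies

$$
\sup_{f\in\mathcal M_f}\mathbb E_{x_1,\dots,x_n}\|T^*(\mathfrak c,\cdot)-f\|^2\le4\epsilon^2+4C_{\rm stat}^2\frac{\epsilon^{-4}\Lambda^3}n .
$$

**(b)** For $n,\Gamma\ge2$,

$$
\mathbb E_{\mathfrak S}\mathcal L(\widehat T_{\mathfrak S})\le C_{\rm gen}\Big[\epsilon^2+\frac{\epsilon^{-4}\Lambda^3}n+\frac{n^2\epsilon^{-q}(\log(n/\epsilon))^{d_x/\alpha+1}}\Gamma\Big].
$$

**(c)** If, in addition,

$$
\epsilon=\max\Big\{\Big(\frac{(\log n)^3}n\Big)^{1/6},\ \Big(\frac{n^2(\log n)^{d_x/\alpha+1}}\Gamma\Big)^{1/(q+2)}\Big\},
$$

then $\mathbb E_{\mathfrak S}\mathcal L(\widehat T_{\mathfrak S})\le C_{\rm gen}\epsilon^2$, which is the rate (1).

**A faster rate in the context length.** Condition (4) also permits a coarser input cover. Take $r_x^\alpha=\epsilon/\max\{7,12L_f\}$, $P=\max\{C_fC_x,n+2\}$ and $M=M_*$. With $q_0=d_f+d_x/\alpha$, the bounds (3) and (10) give

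$$
\mathbb E_{\mathfrak S}\mathcal L(\widehat T_{\mathfrak S})=\mathcal O\Big(\epsilon^2+\frac{\log(1/\epsilon)}n+\frac{n^2(n+\epsilon^{-q_0})\log(n/\epsilon)}\Gamma\Big).
$$

For $n\ge8$, $\epsilon=n^{-1/2}$ and $\Gamma\ge n^3(n+n^{q_0/2})$, this is $\mathcal O(\log n/n)$.

## 4 Related Work and Discussion

The closest work is [1], and we know of no other proof of its theorems. The later paper [6] studies cross-task structure in low-rank linear and multi-index models through adaptive kernels. Table 1 compares the two proofs.

*Table 1: The steps of the two proofs.*

| Step | Shi et al. [1] | This paper |
|---|---|---|
| Task identification | Population weights, Hoeffding's inequality, perturbation of weights, tail integration | Squared residuals and Lemma 2 |
| Block 1 | Feature heads, heads carrying positions, FFN restoration | One type of head, with scalar key and query |
| Block 2 | $nP+3$ heads, a second routing analysis, FFN gating | $n+1$ heads and an identity |
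| Block 3 | Null-token and logit error estimates | An identity |
| Network error and entropy | Two separate layerwise calculations | Lemma 4 for both |
| Pretraining | Bernstein's inequality and tail integration | Lemma 2 again |

**Approximation perspectives.** Several ideas come from [1]: the two covers, the division into identification and evaluation, tokens indexed by anchor pairs, and a first layer with one head per table entry and a null token. Softmax partitions of unity, including the cancellation of $\|x\|^2$ in the scores, were developed for Transformers by Shi and Liao [2]. The estimate (2), circular positional encodings, and lookup of integer labels by quadratic scores are standard devices; see [12, 13, 14]. Here the label lookup and the spatial localization form the single Softmax (7). Positions and the null token are then unnecessary after the first block.

**Statistical perspectives.** Selecting from a finite cover by empirical error is an old method [7], as is aggregation by exponential weights [9]. Lemma 2 is an expectation form of familiar multiplicative deviation bounds [8]. Model-averaging interpretations of ICL appear in [10, 11], and covering a Transformer class through its parameters is standard [1, 4, 5].

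What makes least squares available in this architecture is that $y^2-(a-y)^2$ is affine in $y$, while the extra $y^2$ cancels in the final Softmax. In [1], the factor $\epsilon^{-4}$ arises because sampling errors in the scores are multiplied by an inverse temperature of order $\epsilon^{-2}$, up to a logarithm. Our statistical bound does not deteriorate as $M$ grows, so one large $M$ serves in all three blocks.

## 5 Proof of Main Results

### 5.1 Transformer Construction and Proof of Theorem 1

#### 5.1.1 Construction Lemmas

Both lemmas assume (4) and are proved in Appendix B. The first says that one attention layer can fill a table whose entries are affine functions of individual tokens.

**Lemma 3 (Writing a Table).** For $k\in[2n+3]$ and $j\in[P]$, let $F_{k,j}=\varphi_{k,j}(X_{:,i(k,j)})$, where $i(k,j)\in[n+1]$. Suppose that each $\varphi_{k,j}$ is affine, has coefficients in $[-M,M]$, and is bounded in absolute value by $M/2$ on $[0,1]^d\times[-B_f,B_f]$.

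Then preprocessing and the first attention layer of $\mathcal T(n,P,M)$ can be chosen so that, on every prompt, the first $2n+3$ output rows are within $M^2e^{-M}$ of $F$ entrywise, and the other rows vanish.

**Lemma 4 (Polynomial Stability).** On every prompt, the output of a network in $\mathcal T(n,P,M)$ is $M^{318}$-Lipschitz in its parameters with respect to $\|\cdot\|_{\max}$. For fixed parameters, the map from $Z_1\in[-M,M]^{D\times P}$ to the output is also $M^{318}$-Lipschitz.

#### 5.1.2 Proof of Theorem 1

Set all unused heads and coordinates to zero. In each block, take the FFN

$$
v\mapsto\sigma(v)-\sigma(-v)+e_D=v+e_D,
$$

where $e_D$ is the last basis vector. The attention layers below leave row $D$ zero, so the FFN just supplies a row of ones.

**Step 1: The table.** Let column $t$ of $F$ consist of the $2n+3$ numbers

$$
\begin{gathered}
U_{i,t}=2\langle x_i,z_t\rangle-\|z_t\|^2-l_t^2\quad(i\le n+1),\\
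Y_{i,t}=2a_ty_i-a_t^2\quad(i\le n),\qquad Y_{n+1,t}=a_t,\qquad l_t .
\end{gathered}
$$

Each is an affine function of one token. Its coefficients, and its values on $[0,1]^d\times[-B_f,B_f]$, are bounded in absolute value by $3(d+B_f^2)+P^2\le M/2$.

Let $Z_1^\circ$ be $F$ padded with zero rows and a last row of ones. Lemma 3 gives

$$
\|Z_1-Z_1^\circ\|_{\max}\le M^2e^{-M}\le1. \tag{12}
$$

In particular, both matrices have entries in $[-M,M]$.

**Step 2: Blocks 2 and 3 map $Z_1^\circ$ exactly to the oracle.** In block 2, give head $i\in[n+1]$ the key $(U_{i,t},2l_t)$ and value $Y_{i,t}$ at column $t$, and the query $M(1,l_j)$ at column $j$. Its scores are

$$
M(U_{i,t}+2l_tl_j)=-Mu_t(l_j,x_i)+M\big(\|x_i\|^2+l_j^2\big).
$$

The last term does not depend on $t$, so the head outputs $\sum_t\eta_t(l_j,x_i)Y_{i,t}$ in column $j$.

Let $W^O$ average the first $n$ heads into row 1 and copy head $n+1$ into row 2. Since $Y_{i,t}=y_i^2-(a_t-y_i)^2$ for $i\le n$, the entries of these rows in column $j$ are

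$$
\frac1n\sum_{i=1}^ny_i^2-S_{l_j}\qquad\text{and}\qquad\bar h_{l_j}(x_{n+1}).
$$

In block 3, use row 1 as key, row 2 as value, and the constant $M$ as query. The term $\frac1n\sum_iy_i^2$ cancels in the Softmax, leaving the weights $\beta$ of (8). The head therefore outputs $\hat f(\mathfrak s)$ in every column. Place this output in row 1 and let the readout select entry $(1,1)$.

All the weights used lie in $[-M,M]$, so we have defined a network $T^*\in\mathcal T(n,P,M)$.

**Step 3: The error.** Lemma 4 and (12) give

$$
|T^*(\mathfrak s)-\hat f(\mathfrak s)|\le M^{320}e^{-M}\le1/M\le r,
$$

by (5) and because $321\log M\le M$ for $M\ge10^4$. Proposition 1 now gives (9). ∎

### 5.2 Proof of Theorem 2

The cube $[-M,M]^{\mathcal N_{\rm total}}$ has an $M^{-319}$-net in $\|\cdot\|_{\max}$ with at most $M^{321\mathcal N_{\rm total}}$ points. By Lemma 4, the corresponding clipped networks $T_1,\dots,T_N$ form a uniform $1/M$-net of $\pi\mathcal T(n,P,M)$.

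Their squared losses lie in $[0,4B_f^2]$. By Lemma 2, the variable $\Delta=\max_k\big(\mathcal L(T_k)-2\mathcal L_{\mathfrak S}(T_k)\big)$ satisfies

$$
\mathbb E\Delta\le\frac{8B_f^2\cdot321\,\mathcal N_{\rm total}\log M}\Gamma .
$$

Replacing a clipped network by its nearest net point changes each loss by at most $4B_f/M$. Hence

$$
\mathcal L(\widehat T_{\mathfrak S})\le2\mathcal L_{\mathfrak S}(\widehat T_{\mathfrak S})+\Delta+\frac{12B_f}M\le2\mathcal L_{\mathfrak S}(\pi T^*)+\Delta+\epsilon^2,
$$

by minimality and (5). Finally, $\mathbb E\mathcal L_{\mathfrak S}(\pi T^*)=\mathcal L(\pi T^*)\le\mathcal L(T^*)$, which is at most the right side of (9). Taking expectations proves (10). ∎

### 5.3 Proof of Corollary 1

Only substitution remains. Put $c_f=(1+\log12)(d_f+\log C_{\mathcal M})$. The argument works for any constants satisfying

$$
\begin{gathered}
\epsilon_0\le\min\{e^{-1},9B_f\},\qquad A_x\ge\max\{1,12L_f\},\\
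C_P=1+C_{\mathcal M}C_212^{d_f}A_x^{d_x/\alpha},\qquad C_N=c_dC_P,\\
C_{\rm mag}\ge(d+B_f^2)A_x^{2/\alpha}C_P^4,\qquad C_{\rm stat}^2\ge32\cdot48^2B_f^6c_f,\\
C_V\ge86(\log C_{\rm mag}+q_M+p),\qquad C_{\rm gen}\ge3+8C_{\rm stat}^2+30B_f^2C_NC_V .
\end{gathered}
$$

The constants defined in Section 5 of [1] have these properties. This can be read from their definitions, since the auxiliary constants there satisfy $C_{M_f}\ge48$, $C_{M_x}\ge A_x^{2/\alpha}$, $C_{\rm arch}\ge d+B_f^2$ and $K_V\ge C_{\rm mag}^{86}$.

We have $r_x\le r_x^\alpha\le\epsilon/(7A_x)$, so the conditions on $r_x$ in (4) hold. The covering assumptions give the bound on $P$ in (11). The other two bounds in (11) follow from (3) and the definition of $M_*$. Thus Theorems 1 and 2 apply.

Since $\log C_f\le c_f\Lambda$, $\epsilon\le9B_f$ and $\Lambda\ge1$,

$$
16B_f^2\log C_f\le16\cdot9^4B_f^6c_f\,\epsilon^{-4}\Lambda\le4C_{\rm stat}^2\epsilon^{-4}\Lambda^3 .
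$$

So (9) gives (a). Also $86\log M\le C_V\Lambda$, so (10) gives

$$
\mathbb E_{\mathfrak S}\mathcal L(\widehat T_{\mathfrak S})\le3\epsilon^2+8C_{\rm stat}^2\frac{\epsilon^{-4}\Lambda^3}n+30B_f^2C_NC_V\frac{n^2\epsilon^{-q}\Lambda^{d_x/\alpha+1}}\Gamma . \tag{13}
$$

This implies (b). In (c), the condition $\epsilon\le e^{-1}$ forces $n\ge3$, so $\epsilon\ge n^{-1/6}$ and $\Lambda\le\log n$. By the choice of $\epsilon$, both fractions in (13) are then at most $\epsilon^2$. This proves (c). ∎

## 6 Conclusion

The cross-task bounds of [1] follow from least squares over a finite cover, implemented by three Softmax layers. Scoring anchors by residuals removes the comparison with population weights and gives a context rate of $\log n/n$. Treating the anchor label as a coordinate confines the implementation error to one layer. As in [1], the results concern noiseless responses and an exact empirical risk minimizer. We make no claim that the required number of pretraining tasks is optimal.

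## Appendix A: Proofs for the Oracle

### A.1 Proof of Lemma 1

Write $u_t=u_t(l,x)$. The covering property gives $\min_tu_t\le r_x^2$. If $u_t<2r_x^2$, then $u_t<1$ by (5), so $l_t=l$ and

$$
(a_t-h_l(x))^2\le L_f^2(2r_x^2)^\alpha\le2r^2 .
$$

By (2), the remaining indices have total weight at most $Pe^{-Mr_x^2}$. Their squared errors are at most $4B_f^2$, so by (6) they contribute at most $r^2$. ∎

### A.2 Proof of Lemma 2

Let $\mu_k=\mathbb Eg_k(\xi_1)$ and $\Delta_k=\mu_k-\frac2m\sum_ig_k(\xi_i)$. Since $e^{-v}\le1-v/2$ on $[0,1]$,

$$
\mathbb Ee^{-g_k(\xi_1)/b}\le1-\frac{\mu_k}{2b}\le e^{-\mu_k/(2b)} .
$$

Independence gives $\mathbb Ee^{m\Delta_k/(2b)}\le1$. By Jensen's inequality,

$$
\exp\Big(\frac m{2b}\,\mathbb E\max_k\Delta_k\Big)\le\sum_k\mathbb Ee^{m\Delta_k/(2b)}\le N .
$$

Taking logarithms proves the lemma. ∎

### A.3 Proof of Proposition 1

Fix $f$, and set

$$
R_l=\|h_l-f\|^2,\qquad \widehat R_l=\frac1n\sum_{i=1}^n(h_l(x_i)-y_i)^2,\qquad\Delta=\max_l\,(R_l-2\widehat R_l).
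$$

Lemma 2 gives $\mathbb E\Delta\le8B_f^2\log C_f/n$. Lemma 1 and $(a+b)^2\le2a^2+2b^2$ give

$$
S_l\le2\widehat R_l+6r^2,\qquad\widehat R_l\le2S_l+6r^2 .
$$

Choose $l^*$, depending only on $f$, with $R_{l^*}\le r^2$. Call $l$ *good* if $S_l<S_{l^*}+r_x^2$. Since $r_x^2\le3r^2$, every good $l$ satisfies

$$
R_l\le2\widehat R_l+\Delta\le4S_l+12r^2+\Delta\le4S_{l^*}+24r^2+\Delta\le8\widehat R_{l^*}+48r^2+\Delta .
$$

The last expression is nonnegative, because $l^*$ is good. By (2), the indices $j$ for which $l_j$ is not good have total $\beta$-weight at most $Pe^{-Mr_x^2}$.

Put $g=\sum_j\beta_jh_{l_j}$. The weights do not depend on the query. Convexity, the bound $R_l\le4B_f^2$ and (6) therefore give

$$
\|g-f\|^2\le\sum_j\beta_jR_{l_j}\le8\widehat R_{l^*}+49r^2+\Delta .
$$

As $\mathbb E\widehat R_{l^*}=R_{l^*}\le r^2$, it follows that $\mathbb E\|g-f\|^2\le57r^2+8B_f^2\log C_f/n$.

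Lemma 1 and Jensen's inequality give $|\bar h_l-h_l|\le\sqrt3\,r$, so $|T-g|\le3r$. Hence

$$
\mathbb E\|T(\mathfrak c,\cdot)-f\|^2\le18r^2+2\,\mathbb E\|g-f\|^2\le132r^2+\frac{16B_f^2\log C_f}n .
$$

Since $\epsilon^2=144r^2$, this proves (9). ∎

## Appendix B: Proofs of the Construction Lemmas

### B.1 Proof of Lemma 3

Put $\theta_t=2\pi t/P$ and $\chi_t=1_{\{t<P\}}$. Let column $t$ of $Z_0$ contain $X_{:,t}$, $1$, $\chi_t$, $\cos\theta_t$ and $\sin\theta_t$. Any other rows are ignored. For distinct $t,t'\in[P]$,

$$
1-\cos(\theta_t-\theta_{t'})\ge2\sin^2(\pi/P)\ge8/P^2. \tag{14}
$$

Fix $(k,j)$, and write $i=i(k,j)$ and $\varphi_{k,j}=\langle w,\cdot\rangle+b$. Assign to this entry a head with scalar keys $P^4\kappa_t$, queries $M\tau_t$ and values $v_t$, where

$$
\kappa_t=\cos(\theta_t-\theta_i)+3\chi_t,\qquad
\tau_t=\cos(\theta_t-\theta_j)-1+\frac4{P^2},\qquad
v_t=\langle w,X_{:,t}\rangle+b\chi_t .
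$$

The keys, queries and values are linear in column $t$ of $Z_0$, with coefficients in $[-M,M]$. We have $|v_t|\le M/2$. Since $i\le n+1<P$, we also have $v_i=F_{k,j}$ and $v_P=0$.

By (14), $\kappa_i=4$, $\kappa_P\le1$, and every other $\kappa_t$ lies in $[2,4-8/P^2]$. Thus $\kappa$ has its maximum at $i$ and its minimum at $P$, each with margin at least $8/P^2$. Also $\tau_j=4/P^2$, while $\tau_{j'}\le-4/P^2$ for $j'\ne j$.

In column $j'$, the score $MP^4\kappa_t\tau_{j'}$ is therefore largest at $t=i$ if $j'=j$, and at $t=P$ otherwise. In both cases the margin is at least $M$. By (2), the output of the head in column $j'$ is within $MPe^{-M}$ of $F_{k,j}1_{\{j'=j\}}$.

Let $W^O$ add the $P$ heads with first index $k$ into row $k$. This uses $(2n+3)P$ heads, and each entry has error at most $MP^2e^{-M}\le M^2e^{-M}$. ∎

### B.2 Proof of Lemma 4

Since $n\le P-2$, every matrix dimension in the network, including the readout length $DP$, is at most $4dP^2\le M/2$.

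Say that a matrix-valued function has *order* $k\ge1$ if it is bounded by $M^k$ and is $M^k$-Lipschitz, both in $\|\cdot\|_{\max}$. As functions of the parameters, $X$ and all parameter matrices have order 1. Three rules apply.

- A product of factors of orders $k$ and $k'$ has order $k+k'+1$. This follows from $AB-A'B'=(A-A')B+A'(B-B')$, because the inner dimension is at most $M/2$.
- A sum of at most three terms of order $k$ has order $k+1$.
- Stacking, reshaping, ReLU and columnwise Softmax preserve order. For Softmax with output $w$, row $t$ of the Jacobian has absolute sum $2w_t(1-w_t)\le1$.

Suppose that the input $Z$ of a block has order $k$. Then $QZ$, $KZ$ and $VZ$ have order $k+2$, the attention matrices have order $2k+5$, and the heads have order $3k+8$. Three more weight matrices and two biases bring the output of the block to order $3k+16$.

The matrix $Z_0$ has order 4. Hence $Z_1,Z_2,Z_3$ have orders $28,100,316$, and the readout has order $318$.

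For the second assertion, apply the same rules with $Z_1$ as the variable. It has order 1, as do the fixed weights, so the resulting order is smaller than $318$. ∎
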